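# A nested trust region method with additive complexity for sparse nonlinear least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study minimization of a sum of $m$ possibly nonconvex element functions, in particular sparse nonlinear least squares. Let the element Hessian matrices have a known Lipschitz constant $L$, let the initial function value exceed the infimum by at most $\Omega$, and put $T=\Omega L^{1/2}\varepsilon^{-3/2}$. The usual cost bounds for Newton-type methods contain the product $mT$. We describe a deterministic method that finds an approximate second order stationary point, with gradient at most $\varepsilon$ in a scaled maximum norm, using at most $m+64T$ evaluations of single elements. It updates Choleski decompositions and keeps the iterate in an implicit form. If the elements have bounded size, the Choleski factor has at most $\tau$ nonzeros per column and a corresponding balanced dissection is given, the whole computation takes $O(\tau^2(m+T)\log^5m)$ operations in exact arithmetic. A restarted version converges superlinearly under a Polyak–Łojasiewicz condition with a known constant. The evaluation bound has optimal order among deterministic methods when $T/m$ is large and the element sizes are unrestricted.

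## 1 Introduction

Let the objective function be partially separable,
$$F(x)=\sum_{k=1}^mF_k(\hat x_k),\qquad \hat x_k=Z_k^Tx,\tag{1}$$
where $m\ge2$, $x\in\mathbb R^n$, and $Z_k$ consists of the columns of the unit matrix with indices in a nonempty set $I_k$. The principal example is a sparse least squares problem, where $F_k=f_k^2/2$. We write $g=\nabla F$, $G=\nabla^2F$, $n_k=|I_k|$ and $\bar n=\max_kn_k$. The number of sets $I_k$ containing $j$ is denoted by $p_j\ge1$, and
$$N=\sum_{k=1}^mZ_kZ_k^T=\operatorname{diag}(p_1,\dots,p_n),\qquad p=\max_jp_j .$$
Unmarked norms are Euclidean or spectral, and $x_1$ is the starting point. Two assumptions are used throughout.

**Assumption A1** The value $F_*=\inf F$ is finite and $F(x_1)-F_*\le\Omega$.

**Assumption A2** The functions $F_k$ are twice continuously differentiable on $\mathbb R^{n_k}$. There are constants $L>0$ and $0<R\le\infty$ such that
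$$\|\nabla^2F_k(\hat x_k+s)-\nabla^2F_k(\hat x_k)\|\le L\|s\|$$
for all $k$, whenever $F(x)\le F(x_1)$ and $\|s\|\le R$.

**Remark 1.** For least squares, A1 holds with $\Omega=F(x_1)$, and A2 holds if the residuals are of class $C^3$ and the level set is bounded. We need no convexity, no rank condition on the Jacobian matrix and no bound on $\|G\|$.

**Definition 1.** A point $x$ is *$\varepsilon$-stationary* if there are vectors $r_k\in\mathbb R^{n_k}$ such that
$$g(x)=\sum_{k=1}^mZ_kr_k,\qquad \max_k\|r_k\|\le\varepsilon,\qquad G(x)\succeq-3\sqrt{L\varepsilon}\,N.\tag{2}$$

**Remark 2.** The component $g_j(x)$ is a sum of $p_j$ entries of the vectors $r_k$. Hence (2) and the Cauchy–Schwarz inequality give
$$|g_j(x)|\le p_j\varepsilon\quad(1\le j\le n),\qquad g(x)^TN^{-1}g(x)\le m\varepsilon^2.\tag{3}$$

Put
$$T=\Omega\sqrt L\,\varepsilon^{-3/2}.$$
For bounded $p$, regularized Newton methods reach this accuracy in $O(T)$ iterations [17], [3]. Every iteration evaluates all elements and solves a linear system in all variables, so the cost bound contains the product $mT$. In least squares problems $\Omega$ is typically proportional to $m$, and the bound is then quadratic in the problem size even for a tridiagonal Hessian matrix.

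Our starting point is the study of hybrid methods by Lukšan, Matonoha and Vlček [15]. They identify two obstacles for sparse problems. The elements $f_k^2/2$ are usually nonconvex [15, Section 13]. Moreover, sparse and partitioned methods must decompose a new matrix in every iteration, whereas dense variable metric methods only update the decomposition [15, Section 16].

We overcome both obstacles and replace the product $mT$ by a sum. Under A1 and A2, with $L$ known and $\varepsilon\le4LR^2$, an $\varepsilon$-stationary point is found with at most $m+64T$ element evaluations (Theorem 1). Given a balanced dissection, the number of exact arithmetic operations is
$$O\big(\bar n\,\tau^2\,(m+T)\log^5(m+n)\big),\tag{4}$$
where $\tau$ bounds the column counts of the Choleski factor (Theorem 2). Section 5 treats superlinear convergence, and Section 6 contains a lower bound and a comparison with known methods.

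## 2 Methods for partially separable problems

Partitioned methods, which keep one quadratic model for each element, go back to [13]. A separate trust region for each element is used in [5]. Evaluation complexity for partially separable functions is studied in [4], where evaluations of the whole function are counted. In [7] one Hessian matrix is reused for several iterations, which saves decompositions but increases the iteration bound. Greedy coordinate descent has cheap iterations on sparse problems [18], but its standard nonconvex bound has order $\varepsilon^{-2}$, depends on $\|G\|$ and concerns only first order points.

Several ingredients of our method are known.

- Incremental methods renew one model of a sum at a time [16], [20], and partial-update Newton methods renew selected element matrices [12].
- The smoothing algorithm iSAM2 [14] is the closest in its operation. It relinearizes only residuals whose variables have moved, recomputes part of an elimination tree and truncates the back substitution. I know of no global complexity bound for it. Multilevel Newton methods with latent subsystems [19] are similar in spirit.
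- Implicit representation of the iterate on an elimination tree gives nearly linear time interior point methods for convex problems of small treewidth [8].
- Our linear algebra rests on nested dissection [10], frontal matrices [9] and rank-one modifications [11], [6].

The new device is a removable regularization term, with its own trust region, at every node of the elimination tree. The decrease obtained by removing these terms pays for the work in the tree.

From now on $0<\varepsilon\le4LR^2$ and
$$\Delta=\tfrac14\sqrt{\varepsilon/L},\qquad \sigma=4L\Delta,\tag{5}$$
so $2\Delta\le R$ and $\Omega/(L\Delta^3)=64T$. To *evaluate element $k$* at a centre $c_k\in\mathbb R^{n_k}$ means to compute $F_k(c_k)$, $\nabla F_k(c_k)$ and a symmetric matrix $B_k$ with
$$\|B_k-\nabla^2F_k(c_k)\|\le L\Delta.\tag{6}$$
This defines the model
$$Q_k(\hat x_k)=F_k(c_k)+\nabla F_k(c_k)^Ts+\tfrac12s^TB_ks,\qquad s=\hat x_k-c_k.$$
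A centre is *admissible* if $c_k=Z_k^Ty$ for some $y$ with $F(y)\le F(x_1)$.

**Remark 3.** Second derivatives are not required. At an admissible centre, forward differences of $\nabla F_k$ with increment $2\Delta/\sqrt{n_k}$ have error at most $L\Delta/\sqrt{n_k}$ in each column (compare [15, Theorem 8]). Their symmetric part satisfies (6) and costs $n_k$ additional element gradients. For least squares with $\|\nabla^2f_k\|\le\overline H$, the Gauss–Newton matrix $\nabla f_k\nabla f_k^T$ satisfies (6) whenever $|f_k(c_k)|\,\overline H\le L\Delta$. This gives a hybrid method that switches for each residual separately.

**Lemma 1.** *Let A2 hold, let $c_k$ be admissible and let $\|s\|\le2\Delta$. Then, at the point $c_k+s$,*
$$|F_k-Q_k|\le L\Delta\|s\|^2,\qquad\|\nabla F_k-\nabla Q_k\|\le4L\Delta^2,\qquad\|\nabla^2F_k-B_k\|\le3L\Delta.$$

**Proof** By Taylor's formula and (6), the three errors are at most $L\|s\|^3/6+L\Delta\|s\|^2/2$, $L\|s\|^2/2+L\Delta\|s\|$ and $L\|s\|+L\Delta$. ∎

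**Definition 2.** A *dissection* is a rooted tree whose leaves are $1,\dots,m$ and whose inner nodes have two children. The level of a node $v$ is $\ell_v$, the root has level $0$, and $h=\max_v\ell_v$ is the *height*. Let $K_v$ be the set of leaves in the subtree of $v$, and let $I_v=\bigcup_{k\in K_v}I_k$.

- The *interior* $U_v$ of an inner node consists of the indices in $I_v$ that belong to no $I_k$ with $k\notin K_v$. For a leaf we put $U_v=\emptyset$.
- The *boundary* is $\partial_v=I_v\setminus U_v$.
- The *front* of an inner node with children $u,u'$ is $\Gamma_v=\partial_u\cup\partial_{u'}$, and its *pivot set* is $E_v=\Gamma_v\setminus\partial_v$.

The *width* is $w=\max_v|\Gamma_v|$, and $W=\sum_v(|\Gamma_v|+1)^3$, both taken over the inner nodes.

It follows that $\partial_v\subseteq\Gamma_v$ and that $U_v$ is the disjoint union of $U_u$, $U_{u'}$ and $E_v$. The interior of the root contains all indices. One multifrontal decomposition on this tree takes $O(W)$ operations. Since $|\Gamma_v|\le\bar n|K_v|$ and $\sum_v|K_v|\le hm$,
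$$W=O(\bar nhmw^2).\tag{7}$$
Like the ordering in a sparse decomposition, the dissection with its index sets depends only on the sparsity pattern, and we regard it as given.

**Lemma 2.** *Consider the pattern $\bigcup_kI_k\times I_k$. If for some ordering its symbolic Choleski factor has at most $\tau$ nonzeros in each column, then there is a dissection with $w\le6\tau$ and $h=O(\log(m+n))$.*

**Proof** The graph of the pattern has treewidth at most $\tau-1$. By Bodlaender's theorem [1], it has a binary tree decomposition of depth $O(\log(2n))$ whose bags contain at most $3\tau$ vertices. Each $I_k$ is a clique, so we can assign $k$ to a bag containing $I_k$.

Process the bags from the bottom. Arrange the elements assigned to a bag $X$ in a balanced binary tree. Join this tree with the trees built for the children of $X$, omitting empty trees and using at most two new nodes. The final height is $O(\log(m+n))$.

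Let $v$ be an inner node created at $X$, and let $j\in\partial_v$. Either $j$ belongs to an element assigned to $X$, or it occurs both inside and outside the subtree of a child of $X$. In both cases $j\in X$, so $|\partial_v|\le3\tau$. Since also $n_k\le\tau$, we obtain $w\le6\tau$. ∎

## 3 Nested trust region method

For every node we define
$$\|z\|_v^2=\sum_{k\in K_v}\|Z_k^Tz\|^2.$$
This is a norm on the variables $I_v$, and $\|z\|_u\le\|z\|_v$ if $u$ is a descendant of $v$. Each node has a weight and a radius,
$$(\sigma_v,\Delta_v)=(\sigma,\Delta)\ \text{ for a leaf},\qquad(\sigma_v,\Delta_v)=(\sigma/h,\Delta/h)\ \text{ for an inner node}.$$

A node is either *open* or *closed*, and leaves are always closed. A closed node has a centre $c_v\in\mathbb R^{I_v}$, which for a leaf is the centre of $Q_k$. The current model is
$$M(x)=\sum_{k=1}^mQ_k(\hat x_k)+\frac12\sum_{v\ \mathrm{closed}}\sigma_v\|x-c_v\|_v^2.\tag{8}$$

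To *check* a closed node $u$ at the current point $x$ means the following.

- If $\|x-c_u\|_u<\Delta_u$, do nothing.
- Otherwise, if $u$ is a leaf $k$, set $c_k=\hat x_k$ and evaluate element $k$ again.
- Otherwise, open $u$ and check both its children.

**Description 1.** (Nested trust region method) Set $x=x_1$, evaluate every element at $c_k=\hat x_k$, and declare all inner nodes open. Repeat the following steps until the root is closed.

(N1) Choose an open node $v$ whose children are closed.

(N2) Regard $M$ as a function of the variables $U_v$ only. If its Hessian matrix is positive definite, let $d$ be the step from $x$ to its minimizer and put $\bar\alpha=1$ (with $d=0$ if $U_v=\emptyset$). Otherwise put $\bar\alpha=\infty$ and choose $d\ne0$, supported on $U_v$, such that
$$d^T\nabla^2M\,d\le0,\qquad d^T\nabla M(x)\le0.$$

(N3) Find the largest $\alpha\in[0,\bar\alpha]$ such that $\|x+\alpha d-c_u\|_u\le\Delta_u$ for both children $u$ of $v$. Replace $x$ by $x+\alpha d$.

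(N4) If $\alpha=\bar\alpha$, close $v$ with centre $c_v=x_{I_v}$. Otherwise check both children of $v$.

**Theorem 1.** (Global convergence) *Let A1 and A2 hold and $0<\varepsilon\le4LR^2$. For every dissection, the method of Description 1 stops at an $\varepsilon$-stationary point with $F(x)\le F(x_1)$. It uses at most $m+64T$ element evaluations, and closed nodes are opened at most $32h^3T$ times. Apart from the $m-1$ iterations that close a node for the first time, there are at most $128h^3T$ iterations.*

**Proof** (a) We show by induction that between iterations all descendants of a closed node are closed, and every closed node $u$ with parent $v$ satisfies
$$\|x-c_u\|_u\le\Delta_u\ \text{ if $v$ is open},\qquad\|c_v-c_u\|_u\le\Delta_u\ \text{ if $v$ is closed}.\tag{9}$$
This is true initially. By (9), $\alpha=0$ is feasible in (N3). The step-size is finite, since $\|d\|_v>0$ when $\bar\alpha=\infty$.

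The step changes only the variables $U_v$, which occur in no element outside $K_v$, and all ancestors of $v$ are open. Hence (N3) preserves (9). So does closing $v$, because then $c_v=x_{I_v}$. A check is applied only to a child of an open node, and the recursion continues until (9) holds again.

Now apply the triangle inequality along the path from a closed node to its highest closed ancestor. The path contains at most $h-1$ inner nodes other than the root, and a closed root has centre $x$. Therefore
$$\|x-c_u\|_u\le\Delta\ \text{ for closed inner nodes},\qquad\|\hat x_k-c_k\|\le2\Delta\ \text{ for leaves}.\tag{10}$$
These bounds hold right after (N3). They remain true during the checks, where $x$ is fixed and a centre can only be reset to $\hat x_k$.

(b) Initially $M(x)=F(x_1)$ and all leaf centres are admissible. As long as they are admissible, Lemma 1 and (10) give $F_k\le Q_k+(\sigma/2)\|\hat x_k-c_k\|^2$ at the current point, so
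$$F_*\le F(x)\le M(x).\tag{11}$$

The value $M(x)$ does not increase in (N3), and closing a node adds a term that vanishes at $x$. Opening a node removes a term of size at least
$$\frac{\sigma}{2h}\Big(\frac\Delta h\Big)^2=\frac{2L\Delta^3}{h^3}.$$
When element $k$ is evaluated again, $s=\hat x_k-c_k$ satisfies $\Delta\le\|s\|\le2\Delta$, and $M(x)$ changes by
$$F_k(\hat x_k)-Q_k(\hat x_k)-2L\Delta\|s\|^2\le-L\Delta^3 .$$
Thus $M(x)\le F(x_1)$ throughout, and (11) shows that each new leaf centre is admissible too.

The total decrease of $M(x)$ is at most $\Omega=64TL\Delta^3$. Hence there are at most $64T$ repeated evaluations and at most $32h^3T$ openings.

(c) If $\alpha<\bar\alpha$, one of the constraints in (N3) is active, so the iteration causes an evaluation or an opening. Every closing of a node, except its first, follows an opening of that node. The number of iterations other than first closings is therefore at most $64T+2\cdot32h^3T\le128h^3T$. In particular, the method stops.

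(d) When the root is closed, $\nabla M(x)=0$ and $\nabla^2M\succ0$. Hence $g(x)=\sum_kZ_kr_k$ with
$$r_k=\nabla F_k(\hat x_k)-\nabla Q_k(\hat x_k)-\sum_{v:\,k\in K_v}\sigma_v(x-c_v)_{I_k}.$$
A leaf has at most $h$ inner ancestors, so Lemma 1, (10) and (5) give
$$\|r_k\|\le4L\Delta^2+2\sigma\Delta+h(\sigma/h)\Delta=16L\Delta^2=\varepsilon.$$
Finally,
$$0\prec\nabla^2M\preceq\sum_kZ_k(B_k+2\sigma I)Z_k^T\preceq G(x)+11L\Delta\,N,$$
and $11L\Delta\le3\sqrt{L\varepsilon}$. ∎

## 4 Nested trust region method with Choleski decomposition updates

A step at a node $v$ can change all variables in $U_v$, so a direct realization of Description 1 would be expensive. We show that the work can be confined to the fronts. Vectors and matrices indexed by subsets are extended by zeros when added. An *operation* is an exact arithmetic operation, a comparison or a square root. Element evaluations are counted separately.

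For a node $v$ and a real number $t$, define a matrix on $I_v$ by
$$A_v(t)=\sum_{k\in K_v}Z_k\Big(B_k+\sigma I+\frac\sigma h(\ell_k-1-t)I\Big)Z_k^T.\tag{12}$$
For a closed node $u$, let $M_u$ be the sum of the terms in (8) that belong to $u$ and its descendants. Counting the regularization terms above each leaf shows that $\nabla^2M_u=A_u(\ell_u-1)$.

If $v$ is chosen in (N1) and has children $u,u'$, the function considered in (N2) is $M_u+M_{u'}$ up to a constant. Its Hessian matrix is the $U_v$ block of $A_v(\ell_v)$. Nothing in the model $M_u$ changes while $u$ stays closed. The closing rule therefore gives two properties of every closed node $u$, both trivial for leaves. The $U_u$ block of $A_u(t)$ is positive definite for $t\le\ell_u$, and
$$\nabla M_u(x)=\gamma_u+A_u(\ell_u-1)(x-c_u),\qquad\text{where $\gamma_u$ vanishes on $U_u$}.\tag{13}$$

Whenever the $U_u$ block of $A_u(t)$ is positive definite, let $S_u(t)$ be its Schur complement. For $\theta\in\mathbb R^{\partial_u}$, let $P_u(t)\theta$ be the unique vector on $I_u$ that equals $\theta$ on $\partial_u$ and whose product with $A_u(t)$ vanishes on $U_u$. Then
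$$A_u(t)P_u(t)\theta=S_u(t)\theta.\tag{14}$$
For a leaf, $P_u(t)=I$ and $S_u(t)=A_u(t)$. A dot denotes differentiation with respect to $t$.

**Lemma 3.** (a) *Let $v$ have closed children $u,u'$, let $t\le\ell_v$, and put $C_v(t)=S_u(t)+S_{u'}(t)$. The $U_v$ block of $A_v(t)$ is positive definite if and only if the $E_v$ block of $C_v(t)$ is. In that case $S_v(t)$ is the Schur complement of the latter block, and $z=P_v(t)\theta$ satisfies*
$$z_{\partial_v}=\theta,\qquad(C_v(t)z_{\Gamma_v})_{E_v}=0,\qquad z_{I_u}=P_u(t)z_{\partial_u}.\tag{15}$$

(b) *Let $u$ be closed and $t,t'<\ell_u$. The inner product belonging to $\|\cdot\|_u$ satisfies*
$$\langle P_u(t)\theta,P_u(t')\theta'\rangle_u=\frac h\sigma\,\theta^T\,\frac{S_u(t)-S_u(t')}{t'-t}\,\theta',\tag{16}$$
*where the matrix quotient means $-\dot S_u(t)$ if $t'=t$.*

**Proof** (a) We have $A_v(t)=A_u(t)+A_{u'}(t)$, and the interior variables of one child do not occur in the other. Eliminating $U_u$ and $U_{u'}$ therefore leaves $C_v(t)$. Eliminating $E_v$ next gives all the assertions.

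(b) Put $z=P_u(t)\theta$ and $z'=P_u(t')\theta'$. By (14) and symmetry,
$$z^TA_u(t)z'=\theta^TS_u(t)\theta',\qquad z^TA_u(t')z'=\theta^TS_u(t')\theta'.$$
By (12), the difference of the left-hand sides is $(\sigma/h)(t'-t)\langle z,z'\rangle_u$. The case $t'=t$ follows by a limit. ∎

Formula (16) measures a displacement in a whole subtree using only matrices on its boundary. We next show how to maintain these matrices when the updates may destroy positive definiteness. Denote
$$\mathcal C=h^2W+(\bar n+h^3)h^2w^2T.\tag{17}$$

**Lemma 4.** *Under the assumptions of Theorem 1, the following can be done with $O(\mathcal C)$ operations in total.*

(i) *In every iteration, produce either a Choleski decomposition of the $E_v$ block of $C_v(\ell_v)$, or a vector $a\neq0$ supported on $E_v$ with $a^TC_v(\ell_v)a\le0$.*

(ii) *For every closed node $u$ and every integer $0\le t<\ell_u$, keep $S_u(t)$ and $\dot S_u(t)$. If $u$ is inner, keep also $C_u(t)$ and a Choleski decomposition of its $E_u$ block.*

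**Proof** (a) A *term* is a matrix $\rho zz^T$ with $\rho\ne0$, stored as the pair $(\rho,z)$. A symmetric matrix $X$ of order $\nu$ is a sum of $2\nu$ terms,
$$X=\frac12\sum_{j=1}^\nu\big[(e_j+b_j)(e_j+b_j)^T-(e_j-b_j)(e_j-b_j)^T\big],\qquad b_j=\tfrac12Xe_j,\tag{18}$$
where $e_j$ are the unit vectors.

For every inner node $v$ and integer $0\le t\le\ell_v$, we store a matrix $\tilde C$ on $\Gamma_v$ whose $E_v$ block $D$ is positive definite. We also store the square-root-free Choleski decomposition of $D$, the Schur complement $\tilde S$, and lists of pending positive and negative terms. Initially $\tilde C=I$ and the pending terms are $-e_je_j^T$, $j\in\Gamma_v$. Terms sent by the children are added to the lists.

To *absorb* a pending term $\rho zz^T$, split $z$ into its pivot and boundary parts and compute
$$a=D^{-1}z_E,\qquad\chi=1+\rho z_E^Ta.$$
If $\chi>0$, then $D+\rho z_Ez_E^T\succ0$. We move the term from its list to $\tilde C$ and update the decomposition by the method of [11]. By the Sherman–Morrison formula, $\tilde S$ changes by the single term
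$$(\rho/\chi)\,z'z'^T,\qquad z'=z_\partial-\tilde C_{\partial E}\,a,\tag{19}$$
formed with the old $\tilde C$.

If $\chi\le0$, the absorption *fails* and the term stays pending. In this case $\rho<0$, $a\ne0$ and
$$a^T(D+\rho z_Ez_E^T)a=\chi\,a^TDa\le0.\tag{20}$$
Either outcome costs $O((|\Gamma_v|+1)^2)$ operations. The sum of $\tilde C$ and the pending terms always equals the sum of all terms received.

(b) We maintain the following property. Whenever $u$ is closed, the terms it has sent for an integer $0\le t<\ell_u$ add up to $S_u(t)$. Consequently, if both children of $v$ are closed, $\tilde C$ and the pending terms add up to $C_v(t)$.

A leaf initially sends $A_k(t)$ in the form (18). After each new evaluation it sends the change of $B_k$ in this form.

When $v$ is chosen in (N1), we process its lists for $t=\ell_v$. We absorb all positive terms, and then negative terms until none remains or an absorption fails. If none remains, we have the decomposition required in (i). If an absorption fails, all remaining terms are negative semidefinite, so (20) gives $a^TC_v(\ell_v)a\le0$.

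When $v$ is being closed, we process its lists for every $t<\ell_v$ in the same order. No absorption fails here. Indeed, each matrix formed by absorbing a negative term is $\succeq C_v(t)$, whose $E_v$ block is positive definite by Lemma 3(a). Afterwards $\tilde C=C_v(t)$ and $\tilde S=S_v(t)$.

At its first closing, $v$ sends $S_v(t)$ in the form (18). At later closings it sends the terms (19). This proves the property. A node receives terms only while it is open, so the data of a closed node remain correct.

(c) To obtain $\dot S_u(t)$, we carry with every stored number its derivative with respect to $t$. Fix the sequence of absorptions made for an integer value of $t$. All quantities are produced from the matrices $A_k(t)$ by rational operations with nonzero divisors. The matrix identities in (a) and (b) therefore hold for all real $t$ near that integer and can be differentiated. Carrying the derivatives multiplies the cost by a constant.

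(d) For given $v$ and $t$, at most $5|\Gamma_v|$ terms come from the initialization or from the first closings of the children. They are absorbed no later than at the first closing of $v$, and no term (19) is sent for them. Their total cost is $O(hW)$.

Every other term originates in a repeated evaluation. Such an evaluation creates at most $2\bar n$ terms for each of at most $h$ values of $t$. Each of them causes at most one successful absorption at each of at most $h$ ancestors. By Theorem 1, these cost $O(\bar nh^2w^2T)$.

There is at most one failure per iteration, and none in an iteration that closes a node. Failures thus cost $O(h^3w^2T)$. Visiting the lists takes a further $O(h)$ operations per iteration. All contributions are $O(\mathcal C)$. ∎

**Theorem 2.** (Computational complexity) *Let A1 and A2 hold, let $0<\varepsilon\le4LR^2$, and let a dissection be given. The method of Description 1, including explicit output of its final point, can be realized with*
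$$O\big(h^2W+(\bar n+h^3)h^2w^2T\big)$$
*operations in addition to the element evaluations. This is $O(\bar nh^5w^2(m+T))$, which for a dissection from Lemma 2 gives (4).*

**Proof** (a) Neither $x$ nor the centres of inner nodes are stored. We store the leaf centres. For every closed node $u$ with parent $v$, we also store $\gamma_u$ from (13) and vectors $\theta_{u,t}\in\mathbb R^{\partial_u}$ such that, on $I_u$,
$$\sum_{t=0}^{\ell_u-1}P_u(t)\theta_{u,t}=\begin{cases}x-c_u&\text{if $v$ is open},\\ c_v-c_u&\text{if $v$ is closed}.\end{cases}\tag{21}$$
By (16) and Lemma 4, the inner product of two vectors of this form costs $O(h^2(|\partial_u|+1)^2)$ operations. Put $\bar\theta_u=\sum_t\theta_{u,t}$, which is the boundary part of (21).

Initially, and after every evaluation, a leaf has $\theta_{k,t}=0$ and $\gamma_k=\nabla F_k(c_k)$. Open nodes are kept in a stack, each above its ancestors, so the top of the stack can be chosen in (N1).

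(b) Consider an iteration at $v$. Summing over its two children, compute
$$q=\sum_u\big(\gamma_u+S_u(\ell_v)\bar\theta_u\big)\in\mathbb R^{\Gamma_v}.$$

Suppose Lemma 4(i) gives a decomposition. Find $a$, supported on $E_v$, such that $q+C_v(\ell_v)a$ vanishes on $E_v$. Define $x+d$ on each $I_u$ by
$$x+d-c_u=P_u(\ell_v)(\bar\theta_u+a_{\partial_u}).\tag{22}$$
Both definitions give $d=a$ on the front, so they agree and $d$ is supported on $U_v$. By (13) and (14), the gradient of $M_u+M_{u'}$ at $x+d$ is $q+C_v(\ell_v)a$, which vanishes on $U_v$. By Lemma 3(a), $d$ is the step required in (N2).

Suppose instead that Lemma 4(i) gives a vector $a$. Choose its sign so that $a^Tq\le0$, and put $d=P_u(\ell_v)a_{\partial_u}$ on each $I_u$. Then $d\ne0$ is supported on $U_v$, and (13), (14) give
$$d^T\nabla^2M\,d=a^TC_v(\ell_v)a\le0,\qquad d^T\nabla M(x)=a^Tq\le0.$$

In both cases $d_{I_u}$ has the form of the left-hand side of (21), with known coefficients. We can therefore compute the two scalar quadratic functions $\alpha\mapsto\|x+\alpha d-c_u\|_u^2$, find $\alpha$, and update the vectors $\theta_{u,t}$ of the two children. All other instances of (21) are unaffected.

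If $v$ is then closed, we set $\theta_{v,t}=0$ and $\gamma_v=q+C_v(\ell_v)a$. The representations of its children stay valid because $c_v=x_{I_v}$. Apart from checks and the work counted in Lemma 4, the iteration costs $O(h^2(|\Gamma_v|+1)^2)$ operations.

(c) A check of $u$ starts with one norm computation. If a leaf is to be evaluated, its new centre is $c_k+\bar\theta_k$. If an inner node $v$ is opened, each child $u$ satisfies
$$x-c_u=(x-c_v)+(c_v-c_u)\quad\text{on }I_u.$$
By (15), relation (21) is restored by adding $(P_v(t)\theta_{v,t})_{\partial_u}$ to $\theta_{u,t}$ for each $t<\ell_v$. Each of these vectors needs one solve with the stored decomposition of the $E_v$ block of $C_v(t)$. So a check, without its recursive calls, costs $O(h^2w^2)$.

(d) By Theorem 1, there are $O(h^3T)$ checks and iterations other than first closings. They cost $O(h^5w^2T)$, and the first closings cost $O(h^2W)$. At termination we apply the opening formulas once from the root to the leaves and read off $\hat x_k=c_k+\bar\theta_k$, which costs $O(hW)$. Together with Lemma 4, this gives $O(\mathcal C)$. The remaining assertions follow from (7) and Lemma 2. ∎

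**Remark 4.** If the longest column of a symbolic Choleski factor has $\tau$ nonzeros, the factor has at least $\tau(\tau+1)/2$ nonzeros. Thus, for bounded $\bar n$ and up to logarithms, the coefficient of $T$ in (4) never exceeds the cost of one back substitution. For a fixed bandwidth it is polylogarithmic in the problem size.

## 5 Restarted nested trust region method

High accuracy is reached faster by restarting with decreasing tolerances. The argument follows the two-phase analysis of gradient dominated functions in [17], but the initial gap now enters only through $\Omega/m$.

**Assumption A3** There is $\mu>0$ such that $g(x)^TN^{-1}g(x)\ge2\mu(F(x)-F_*)$ whenever $F(x)\le F(x_1)$.

This holds if $G\succeq\mu N$ everywhere, even when the elements are nonconvex. For least squares it holds with $\mu=\underline J^2/p$ if the Jacobian matrix satisfies $\|J(x)^Tz\|\ge\underline J\|z\|$ for all $z$ and all $x$ in the level set.

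**Description 2.** (Restarted method) Put
$$\omega_1=\frac{L^2\Omega}{m\mu^3},\qquad\omega_{i+1}=\frac12\min\big(\omega_i,\omega_i^{4/3}\big),\qquad\varepsilon_i=\frac{\mu^2}L\sqrt{2\omega_{i+1}}.$$
Let $x_{i+1}$ be the result of Description 1 started at $x_i$ with tolerance $\varepsilon_i$.

**Theorem 3.** (Superlinear convergence) *Let A1–A3 hold with known constants, and let $\varepsilon_1\le4LR^2$. Then*
$$F(x_i)-F_*\le m\mu^3\omega_i/L^2\tag{23}$$
*for all $i$, so the function values converge with R-order at least $4/3$. For $0<\eta\le1/4$, put $\Lambda=\omega_1^{1/4}+\log_2\log_2(1/\eta)$. An index with $\omega_i\le\eta$ is reached after $O(m\Lambda)$ element evaluations and $O(\bar nh^5w^2m\Lambda)$ operations.*

**Proof** The values $F(x_i)$ and the tolerances do not increase, so Theorems 1 and 2 apply to every run. Inequality (23) holds for $i=1$ by A1. By A3 and (3),
$$F(x_{i+1})-F_*\le\frac{m\varepsilon_i^2}{2\mu}=\frac{m\mu^3\omega_{i+1}}{L^2}.$$
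The number $T$ for the $i$-th run can therefore be taken as
$$T_i=\frac{m\mu^3\omega_i}{L^2}\sqrt L\,\varepsilon_i^{-3/2}=m\,\omega_i(2\omega_{i+1})^{-3/4}=m\max\big(\omega_i^{1/4},1\big).$$
While $\omega_i\ge1$, it is halved in each run, so these runs have $\sum(m+T_i)=O(m\omega_1^{1/4})$. If $\omega_i<1$, then $\omega_{i+1+j}\le2^{-(4/3)^j}$ for $j\ge0$. Hence $O(\log_2\log_2(1/\eta))$ further runs suffice, each with $T_i=m$. ∎

## 6 Comparison of methods for sparse least squares problems

We use the hard function of Carmon, Duchi, Hinder and Sidford [2]. They prove that there is an absolute constant $\kappa$ such that, for every $\nu\ge1$, some smooth $\varphi:\mathbb R^\nu\to\mathbb R$ has the following properties.

- (P1) $\varphi(0)-\inf\varphi\le12\nu$, and $\nabla^2\varphi$ has Lipschitz constant $\kappa$.
- (P2) If $y_\nu=0$, then $\|\nabla\varphi(y)\|_\infty>1$.
- (P3) If $y_i=\dots=y_\nu=0$, then all entries of $\nabla\varphi(y)$ and $\nabla^2\varphi(y)$ with an index greater than $i$ vanish.

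The next theorem applies their resisting oracle to $m$ independent copies.

**Theorem 4.** (Lower bound) *There are absolute constants $C_1,C_2>0$ with the following property. Let $m,L,\Omega,\varepsilon$ satisfy $T\ge C_1m$. For every deterministic method that accesses $F$ through values, gradients and Hessian matrices of single elements, there is a function (1) satisfying A1 and A2, with $p=1$, $R=\infty$ and $\bar n=O(T/m)$, on which it needs more than $C_2T$ element evaluations to return a point with $\|g(x)\|\le\sqrt m\,\varepsilon$. By (3), the same holds for $\varepsilon$-stationary points.*

**Proof** Put $C_1=24\sqrt{2\kappa}$, $\nu=\lfloor T/(C_1m)\rfloor\ge1$ and $\lambda=\sqrt{2\kappa\varepsilon/L}$. Take $x_1=0$, disjoint sets $I_k$ of size $2\nu$, and
$$F_k(\hat x_k)=2\varepsilon\lambda\,\varphi(X_k^T\hat x_k/\lambda),$$
where $X_k\in\mathbb R^{2\nu\times\nu}$ has orthonormal columns. By (P1), the Lipschitz constant is $2\varepsilon\kappa/\lambda^2=L$, and the initial gap is at most $24\varepsilon\lambda\nu m\le\Omega$.

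At the $i$-th evaluation of element $k$, $i\le\nu$, choose the $i$-th column of $X_k$ orthogonal to the earlier columns and to all $i$ points at which this element has been requested. Later columns will be orthogonal to these points too. By (P3), the answer depends only on the columns already chosen.

Suppose the method stops after at most $m\nu/2$ evaluations. Then at least $m/2$ elements were evaluated fewer than $\nu$ times. For each of them, choose the remaining columns orthogonal also to the returned $\hat x_k$. Each column is subject to at most $2\nu-1$ orthogonality conditions, so this is possible.

By (P2), these elements have $\|\nabla F_k\|>2\varepsilon$. Hence $\|g(x)\|^2>2m\varepsilon^2$, and the returned point is not acceptable. Since $m\nu/2\ge T/(4C_1)$, we can take $C_2=1/(4C_1)$. ∎

Adding a constant makes each $F_k$ positive, so this example is also a least squares problem, with smooth residuals $f_k=\sqrt{2F_k}$.

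**Remark 5.** The product $mT$ is attained by standard methods. The function $\varphi$ in [2] is itself a sum of $\nu$ elements, each depending on at most two consecutive variables and having third derivatives bounded by an absolute constant. By (P2) and (P3), the zero-respecting methods of [2], which include the usual Newton-type methods, need $\nu$ iterations from the origin to reach $\|g\|_\infty\le1$. If every iteration evaluates the whole gradient, this means $\nu^2$ element evaluations. Description 1 with $\varepsilon=1/2$ needs $O(\nu)$ evaluations and $O(\nu\log^5\nu)$ operations.

Table 1 compares upper bounds for reaching $\|g\|_\infty\le\varepsilon$ on problems of bandwidth $\tau$, with bounded $\bar n$ and $p$. Logarithmic factors are omitted, and so is the initial cost in the first two rows. The number $\overline G$ bounds $\|G\|$.

| Method | Element evaluations | Operations |
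|---|---|---|
| Cubic regularization [17], [3] | $mT$ | $\tau^2mT$ |
| Hessian matrix reused $\tau$ times [7] | $\tau^{1/2}mT$ | $\tau^{3/2}mT$ |
| Greedy coordinate descent (first order only) | $m+\overline G\Omega\varepsilon^{-2}$ | $m+\overline G\Omega\varepsilon^{-2}$ |
| Description 1 | $m+T$ | $\tau^2(m+T)$ |

Table 1: Worst-case bounds for band problems

We finish with the main consequences and limitations.

- Choleski decompositions can be updated throughout a partitioned method with nonconvex elements, while keeping the $\varepsilon^{-3/2}$ bound of regularized Newton methods. For fixed $\tau$, $L$ and $\varepsilon$, and $\Omega=O(m)$, the total work is nearly linear in $m$.
- The first two rows of Table 1 also guarantee $\|g\|\le\varepsilon$ in the Euclidean norm. For that criterion, (3) shows that $T$ must be replaced by $m^{3/4}T$ in the last row. The saving in evaluations is then of order at most $m^{1/4}$.
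- Theorem 4 shows that the evaluation bound has optimal order for both criteria in the stated range, but it uses elements whose size grows with $T/m$. It does not establish optimality for elements of fixed size, or for the operation count.
- Condition (6) covers exact and difference Hessian matrices, and Gauss–Newton matrices of small residuals. Pure secant updates are not covered. Rounding errors and practical efficiency have not been studied.
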